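# A dc decomposition of linearly bi-parameterized quadratic recourse that preserves generalized critical points

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the first-stage decision of a two-stage stochastic program enters linearly in both the cost and the constraints of a convex quadratic second stage, the recourse function is a difference of convex (dc) functions. Lacking a workable decomposition, Liu, Cui, Pang, and Sen replaced dc criticality by generalized criticality, defined through a convex-concave lifting. We determine how the two notions are related.

For fixed second-stage matrices, bounded random data, and recourse that is finite near the compact feasible set, we give an explicit dc decomposition whose subdifferentials are those of the lifting, shifted by a common Lipschitz vector field. Its critical points are exactly the generalized critical points. Suppose also that the first-stage cost is differentiable, and that the matrices multiplying the first-stage decision take finitely many values and satisfy a generic nonparallelism condition. Then these points are critical for every dc decomposition and every lifting of the objective.

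For a general finite convex-concave lifting with Lipschitz coupling between its arguments, we again obtain a dc decomposition with the same critical points on a given compact convex set. Without the coupling bound this fails, even for a continuously differentiable dc function.

**Key words.** two-stage stochastic programming, difference-of-convex decomposition, implicit convexity-concavity, critical point

**AMS subject classifications.** 90C15, 90C26, 26B25

## 1. Introduction

The classical recourse function is convex because the first-stage decision moves only the right-hand side of the second stage. In pricing models, and in models with decision-dependent probabilities, the decision also moves the second-stage cost. The recourse function is then neither convex nor concave. For linear and quadratic second stages it is still dc [15], which suggests using the dc algorithm (DCA) [18].

The limit points of the DCA are critical points, and criticality depends on the decomposition. Adding a large multiple of $\|x-\bar x\|$ to both components makes any chosen point $\bar x$ critical. Knowing that a decomposition exists, or even being able to evaluate one, therefore says little about what the DCA will find.

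Liu, Cui, Pang, and Sen [13] pointed out this difficulty and went around it. They separated the two occurrences of the first-stage variable to obtain a convex-concave function, and defined *generalized critical points* through its partial subdifferentials. They reached such points by combining sampling with dc decompositions of Tikhonov approximations. Their definition also depends on a representation of the objective.

Two questions remain. Is generalized criticality the criticality of some exact dc decomposition? Can a better decomposition, or a better lifting, give a sharper condition? For the bi-parameterized quadratic model with recourse finite near the feasible set, we show that the first answer is yes. Under a nonparallelism condition, the second is no. We then extend the first answer beyond quadratic programs and show that the extension needs a hypothesis.

## 2. The setting and literature review

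Consider the problem

$$
\operatorname*{minimize}_{x\in X}\ \zeta(x)\triangleq\varphi(x)+\Psi(x),\qquad
\Psi(x)\triangleq\mathbf E\,V\big(b(\xi)-A(\xi)x,\ f(\xi)+G(\xi)x\big),
\tag{2.1}
$$

where

$$
V(r,c)\triangleq\min_y\ \{\,c^\top y+\tfrac12y^\top Qy\ :\ Dy\ge r\,\}.
\tag{2.2}
$$

In sections 3 and 4 we assume the following.

**(A)** *$X$ is a compact convex subset of a bounded open convex set $O\subset\mathbb R^n$, and $\varphi$ is finite and convex on $O$. The matrices $Q$ and $D$ are deterministic, and $Q$ is symmetric positive semidefinite.*

**(B)** *For almost every $\xi$, the second-stage value is finite at every $x\in O$.*

**(C)** *The random data $f,G,A,b$ are essentially bounded.*

These are the basic assumptions of [13], except that we require finiteness on a neighborhood of $X$. This makes all subdifferentials below compact. The further conditions (D)–(F) of [13] are not used.

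**Definition 2.1.** A *lifting* of $F:O\to\mathbb R$ is a finite function $H$ on $O\times O$, convex in its first argument and concave in its second, with $H(x,x)=F(x)$. Put

$$
K_1(x)\triangleq\partial[H(\cdot,x)](x),\qquad K_2(x)\triangleq\partial[-H(x,\cdot)](x).
$$

A point $x\in X$ is *critical* for $\varphi+F$ with respect to $H$ if

$$
0\in\partial\varphi(x)+K_1(x)-K_2(x)+\mathcal N(x;X).
\tag{2.3}
$$

If $H$ lifts the whole objective, the term $\partial\varphi(x)$ is omitted.

A dc decomposition $F=g-h$ gives the lifting $g(x)-h(z)$, and (2.3) is then ordinary dc criticality. Every lifting is locally Lipschitz, the maps $K_i$ are locally bounded with closed graphs, and

$$
F'(x;d)=\sigma_{K_1(x)}(d)-\sigma_{K_2(x)}(d),
\tag{2.4}
$$

where $\sigma_K$ is the support function of $K$ [21, Theorems 35.1, 35.6, and 35.7].

The natural lifting of $\Psi$ is

$$
H(x,z)=\mathbf E\,V\big(b(\xi)-A(\xi)x,\ f(\xi)+G(\xi)z\big).
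\tag{2.5}
$$

Its critical set is the set $S_{gc}$ of generalized critical points. It contains the Clarke stationary and the directional stationary points [13, Proposition 4.6].

Nouiehed, Pang, and Razaviyayn [15] proved that $V$ is dc by assembling a decomposition from its quadratic pieces. Explicit decompositions are known for approximations of the recourse function: Tikhonov regularizations [13] and partial Moreau envelopes [12]. The monograph [6] develops the theory of functions that admit a lifting, called implicitly convex-concave functions. Methods that improve dc criticality to directional stationarity [16, 7, 10] take a decomposition as given. Good choices of decomposition have been studied for polynomials [1], where criticality does not depend on the choice, and for piecewise linear functions [4], where the aim is to have few pieces. We know of no earlier exact decomposition of (2.1) whose critical set has been identified.

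Our results are as follows.

- Under (A)–(C), one explicit decomposition of $\Psi$ has critical set $S_{gc}$ for every choice of $\varphi$ and $X\subset O$ (Theorem 3.3).
- Under the additional condition (N) of section 4, and for differentiable $\varphi$, the set $S_{gc}$ is the least critical set among all dc decompositions and liftings on $O$. It is thus determined by the objective and $X$ (Theorem 4.1).
- Every lifting with Lipschitz coupling has the same critical set as some dc decomposition, which may depend on $\varphi$ and $X$ (Theorem 5.3). The coupling hypothesis cannot be dropped (Proposition 6.1).

These results concern criticality. We do not give an algorithm for directional stationarity or a polynomial bound on the constants.

## 3. An explicit dc decomposition

### 3.1. The kinks of the value function

The function $V$ is finite exactly on the product of polyhedral cones

$$
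\mathcal D=(\operatorname{Range}D-\mathbb R^\ell_+)\times(\operatorname{Range}Q+D^\top\mathbb R^\ell_+),
$$

where $\ell$ is the number of rows of $D$. On $\mathcal D$ it is continuous, piecewise linear-quadratic, convex in $r$, and concave in $c$; see [11] and [15, section 4]. We work in the linear span of $\mathcal D$, which is also a product, and write $q=(r,c)$.

Fix finitely many hyperplanes, called *walls*, that include those carrying the facets of $\mathcal D$ and cut $\mathcal D$ into closed *cells* on which $V$ is quadratic. A wall with normal $\nu=(\nu_r,\nu_c)$ is an *$r$-wall* if $\nu_c=0$, a *$c$-wall* if $\nu_r=0$, and *mixed* otherwise.

**Lemma 3.1.** *The jump of $\nabla V$ across a wall is normal to the wall. It is zero if the wall is mixed.*

*Proof.* Take a relative interior point of $\mathcal D$ that lies on exactly one wall. Since $V$ is continuous, the gradient jumps by $\theta\nu$, for some scalar $\theta$, when the wall is crossed toward the side to which $\nu$ points. Convexity along $(\nu_r,0)$ gives $\theta\|\nu_r\|^2\ge0$. Concavity along $(0,\nu_c)$ gives $\theta\|\nu_c\|^2\le0$. For a mixed wall these force $\theta=0$. ∎

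The $r$-walls and $c$-walls alone cut $\mathcal D$ into closed products of polyhedra, called *blocks*. By Lemma 3.1, the restriction of $V$ to each block has a Lipschitz gradient.

### 3.2. Integration along a segment

Fix a point $p=(r_0,c_0)\in\mathcal D$ that lies on no wall. For $q\in\mathcal D$, let $(y_t,\lambda_t)$ be a primal-dual solution of (2.2) at $q_t=p+t(q-p)$. Define

$$
V_1(q)\triangleq V(p)+\int_0^1\lambda_t^\top(r-r_0)\,dt,\qquad
V_2(q)\triangleq-\int_0^1y_t^\top(c-c_0)\,dt.
\tag{3.1}
$$

Only finitely many $q_t$ lie on walls. At all other $t$, the integrands equal $\nabla_rV(q_t)^\top(r-r_0)$ and $\nabla_cV(q_t)^\top(c-c_0)$. Hence (3.1) does not depend on the solutions chosen, and $V=V_1-V_2$.

Formula (3.1) is the Aumann–Shapley rule [2] for dividing $V(q)-V(p)$ between the right-hand side and the cost; see [22] for its use in transportation problems. The next lemma shows that, from a base point off the walls, this rule separates the convex kinks from the concave ones and creates no others.

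**Lemma 3.2.** *For each bounded convex set $\mathcal B\subset\mathcal D$ there are a Lipschitz vector field $W$ on $\mathcal B$ and a constant $M_0$ such that, for all $q=(r,c)$ and $q'=(r',c')$ in $\mathcal B$,*

$$
\begin{aligned}
\big|V_1(q')-V_1(q)-[V(r',c)-V(r,c)]-W(q)^\top(q'-q)\big|&\le M_0\|q'-q\|^2,\\
\big|V_2(q')-V_2(q)+[V(r,c')-V(r,c)]-W(q)^\top(q'-q)\big|&\le M_0\|q'-q\|^2.
\end{aligned}
\tag{3.2}
$$

*Proof.* Consider the piecewise affine 1-form $\alpha_q(\delta)=\nabla_cV(q)^\top\delta_c$, so that $V_2(q)=-\int_{[p,q]}\alpha$. By Lemma 3.1, $\alpha$ does not jump across $r$-walls or mixed walls. Across a $c$-wall its jump is $\delta\mapsto\theta\nu^\top\delta$, which vanishes on tangent vectors. The distributional exterior derivative of $\alpha$ therefore has no part on the walls. It is the piecewise constant 2-form

$$
\omega(u,v)=u_r^\top\nabla^2_{rc}V\,v_c-v_r^\top\nabla^2_{rc}V\,u_c.
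$$

By mollification, Stokes's formula for $\alpha$ holds on every triangle in $\mathcal D$ whose vertices lie on no wall. Define $W$ by the homotopy formula of the Poincaré lemma:

$$
W(q)^\top\delta=\int_0^1t\,\omega_{q_t}(q-p,\delta)\,dt.
$$

*Step 1: $W$ is Lipschitz on bounded sets.* Because $p$ lies on no wall, the $j$th wall can be written as $\{u:a_j^\top(u-p)=1\}$. The function

$$
t_j(q)=1/\max\{1,\ a_j^\top(q-p)\}
$$

is Lipschitz. It is the time at which $[p,q]$ meets that wall, or $1$ if they do not meet.

For a cell $P$, let $t_P^-$ be the maximum of $t_j$ over the walls that separate $P$ from $p$, and let $t_P^+$ be the minimum over the remaining walls. An empty maximum is $0$ and an empty minimum is $1$. Up to endpoints, $q_t\in P$ exactly when $t_P^-<t<t_P^+$. Thus

$$
W(q)^\top\delta=\frac12\sum_P\big(t_P^+(q)^2-t_P^-(q)^2\big)_+\,\omega_P(q-p,\delta),
$$

which is Lipschitz on bounded sets. The same subdivision shows that $V_2$, and hence $V_1$, is continuous on $\mathcal D$.

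*Step 2: three triangles.* By continuity, it suffices to treat points for which $q$, $q'$, $(r,c')$, and $(r',c)$ lie on no wall, working in a bounded convex neighborhood of $\mathcal B$ in $\mathcal D$. Put $\delta=q'-q$. Stokes's formula on the triangle $p,q,q'$ gives

$$
V_2(q')-V_2(q)=-\int_{[q,q']}\alpha+\int_0^1W(q+s\delta)^\top\delta\,ds.
\tag{3.3}
$$

By Step 1, the last integral is $W(q)^\top\delta+O(\|\delta\|^2)$.

Let $\kappa_0$ bound $\|\nabla^2_{rc}V\|$ on all cells. The form $\alpha$ vanishes on segments with $c$ constant and equals $dV$ on segments with $r$ constant. The triangles $q,(r,c'),q'$ and $q,(r',c),q'$ therefore give

$$
\begin{aligned}
\Big|\int_{[q,q']}\alpha-[V(r,c')-V(r,c)]\Big|&\le\tfrac12\kappa_0\|\delta_r\|\|\delta_c\|,\\
\Big|\int_{[q,q']}\alpha-[V(r',c')-V(r',c)]\Big|&\le\tfrac12\kappa_0\|\delta_r\|\|\delta_c\|.
\end{aligned}
\tag{3.4}
$$

Substituting the first estimate into (3.3) proves the claim for $V_2$. Substituting the second and using $V_1=V+V_2$ proves the claim for $V_1$. ∎

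### 3.3. The decomposition theorem

Write $q(x,\xi)=(b(\xi)-A(\xi)x,\ f(\xi)+G(\xi)x)$.

**Theorem 3.3.** *Under (A)–(C), for every sufficiently large $M$ the functions*

$$
g(x)=\mathbf E\,V_1(q(x,\xi))+M\|x\|^2,\qquad h(x)=\mathbf E\,V_2(q(x,\xi))+M\|x\|^2
\tag{3.5}
$$

*are convex on $O$, and $\Psi=g-h$. There is a Lipschitz map $w:O\to\mathbb R^n$ such that, for the lifting (2.5),*

$$
\partial g(x)=K_1(x)+w(x),\qquad\partial h(x)=K_2(x)+w(x)\qquad\text{for all }x\in O.
\tag{3.6}
$$

*Consequently, the critical points of $(\varphi+g)-h$ on $X$ are exactly the points of $S_{gc}$.*

*Proof.* Almost surely, all the points $q(x,\xi)$ with $x\in O$ lie in one bounded convex set $\mathcal B\subset\mathcal D$. Let $J(\xi)$ be the Jacobian of $q(\cdot,\xi)$. With $W$ and $M_0$ from Lemma 3.2, take

$$
M\ge M_0\operatorname{ess\,sup}\|J\|^2,\qquad w(x)=\mathbf E\big[J(\xi)^\top W(q(x,\xi))\big]+2Mx.
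$$

Taking expectations in (3.2) yields, for $x,x'\in O$,

$$
\begin{aligned}
0&\le g(x')-g(x)-[H(x',x)-H(x,x)]-w(x)^\top(x'-x)\le2M\|x'-x\|^2,\\
0&\le h(x')-h(x)+[H(x,x')-H(x,x)]-w(x)^\top(x'-x)\le2M\|x'-x\|^2.
\end{aligned}
\tag{3.7}
$$

The lower bounds show that $g$ and $h$ have a supporting affine minorant at every point, so they are convex. Both bounds together give

$$
g'(x;d)=\sigma_{K_1(x)}(d)+w(x)^\top d,\qquad h'(x;d)=\sigma_{K_2(x)}(d)+w(x)^\top d.
$$

This is (3.6). The vector $w(x)$ cancels in (2.3). ∎

The threshold for $M$ depends only on $Q,D,p,O$ and the bounds in (C). The same formula and constant therefore serve for every sample average approximation of (2.1). No regularization of $Q$ is involved, and $Q=0$ is allowed. For one scenario, $V_1$ and $V_2$ are obtained from one parametric quadratic program along $[p,q]$, although that path may have many breakpoints.

## 4. Optimality of generalized criticality

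Let $\mathcal V_1$ consist of the nonzero vectors $A^\top\nu_r$, where $A$ is a possible value of $A(\xi)$ and $(\nu_r,0)$ is a unit normal of an $r$-wall. Define $\mathcal V_2$ in the same way from the vectors $G^\top\nu_c$ and the $c$-walls.

**(N)** *The pair $(A(\xi),G(\xi))$ takes finitely many values, and no vector in $\mathcal V_1$ is parallel to a vector in $\mathcal V_2$.*

The first part covers finite scenario sets. It also covers deterministic $A$ and $G$ with any bounded distribution of $(f,b)$. For $n\ge2$ and given $Q,D$, the second part holds for all lists of matrices outside a proper algebraic set. Some such condition is needed, since a convex and a concave kink can cancel, as in $|x|-|x|$.

**Theorem 4.1.** *Assume (A)–(C) and (N).*

(a) *Let $\widetilde K_1,\widetilde K_2$ belong to any lifting of $\Psi$ on $O$. For each $x\in O$ there is a nonempty compact convex set $Z$ with $\widetilde K_i(x)=K_i(x)+Z$ for $i=1,2$.*

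(b) *If $\varphi$ is differentiable, every point of $S_{gc}$ is critical for every lifting, and hence every dc decomposition, of $\zeta$ on $O$. Thus $S_{gc}$ is the least critical set, and Theorem 3.3 attains it.*

(c) *If $\xi$ has finite support, there is a constant $M'$ such that every dc decomposition of $\Psi$ on $O$ has the form $(g+u)-(h+u)$, with $g,h$ as in (3.5) and $u+M'\|\cdot\|^2$ convex.*

Part (a) rests on the fact that polytopes without parallel edges form a reduced pair, which is due to Bauer [3]. We include a direct argument.

*Proof.* We use the following observation.

(∗) A continuous function on an open convex set is convex if it is convex near every point outside a finite union of affine subspaces of codimension two.

Indeed, it is convex on each segment that misses those subspaces, and such segments are dense.

(a) Fix $x$. Let $\Gamma$ be one of the open cones cut out by the hyperplanes $v^\perp$, $v\in\mathcal V_1$. Fix $\xi$ and write $q(x,\xi)=(r,c)$. For each $r$-wall, the sign of $\nu_r^\top A(\xi)d$ is constant over $d\in\Gamma$. Hence there is one block that contains $(r-tA(\xi)d,c)$ for every $d\in\Gamma$ and all sufficiently small $t\ge0$. The derivative of $V$ along $(-A(\xi)d,0)$ is therefore linear in $d\in\Gamma$. Taking expectations shows that $\sigma_{K_1(x)}$ is linear on $\Gamma$. Likewise, $\sigma_{K_2(x)}$ is locally linear off the hyperplanes $v^\perp$, $v\in\mathcal V_2$.

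By (2.4),

$$
s\triangleq\sigma_{\widetilde K_1(x)}-\sigma_{K_1(x)}=\sigma_{\widetilde K_2(x)}-\sigma_{K_2(x)}.
$$

The first expression is locally convex off the first family of hyperplanes, and the second is locally convex off the second family. By (N), the families share no hyperplane. So (∗) shows that $s$ is convex. Being finite and positively homogeneous, it is the support function of the required set $Z$.

(b) Apply the same argument to $\zeta$, with $K_1(x)+\nabla\varphi(x)$ in place of $K_1(x)$. Since $0\in Z-Z$, condition (2.3) implies criticality for the other lifting.

(c) Let $\Psi=\tilde g-\tilde h$ and $u=\tilde g-g=\tilde h-h$. Pull back the $r$-walls and the $c$-walls under the finitely many maps $q(\cdot,\xi)$, and keep the preimages that are hyperplanes. This gives two finite families, which share no member by (N).

Near a point off the first family, $H(\cdot,z)$ has a Lipschitz gradient, with a constant independent of the point and of $z$. By the upper bound in (3.7), $g-M'\|\cdot\|^2$ is concave there for a uniform $M'$. The same holds for $h$ off the second family. Hence $u+M'\|\cdot\|^2$ is locally convex off either family, and (∗) applies. ∎

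**Example 4.2.** Take $X=[-1,1]^2$, $\varphi(x)=\tfrac32x_1$, and

$$
\Psi(x)=\min_{s,y}\{s_1+s_2+x^\top y:\ s_i\ge|x_i|,\ \|y\|_1\le1\}=\min(|x_1|,|x_2|).
$$

Condition (N) holds: the convex kinks have normals $e_1,e_2$, and the concave kinks have normals $e_1\pm e_2$. The sets $K_1(0)$ and $K_2(0)$ are the unit balls of $\ell_\infty$ and $\ell_1$, so $0\in S_{gc}$. On the other hand, $\zeta(x-te_1)\le\zeta(x)-t/2$ for all $x$ and all $t\ge0$. The origin is therefore not Clarke stationary, yet it is critical for every dc decomposition of $\zeta$.

## 5. General implicitly convex-concave functions

We now drop the quadratic structure. Let $X$ be a compact convex subset of an open convex set $O\subset\mathbb R^n$, and let $H$ be a lifting of $F$ on $O$. We say that $H$ has *Lipschitz coupling* if, for some $\kappa>0$,

$$
|H(x,z)-H(x',z)-H(x,z')+H(x',z')|\le\kappa\|x-x'\|\|z-z'\|
\tag{5.1}
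$$

throughout $O\times O$. Neither partial function needs to be smooth or polyhedral. Quadratic recourse satisfies (5.1) by (3.4). The condition is preserved under expectation when the constants are integrable, so it also allows random $Q$ and $D$.

In section 3, a bounded closed 2-form had a Lipschitz primitive because it was piecewise constant. In general it need not have one, already in the plane [14]. We show that a one-sided Lipschitz bound can always be achieved, and that it suffices for preserving critical points.

### 5.1. Some lemmas

Write $\operatorname{sym}$ and $\operatorname{skew}$ for the symmetric and antisymmetric parts of a matrix, $Y:\Sigma=\operatorname{tr}(Y\Sigma)$, and $\nabla W$ for the Jacobian of a field $W$. Matrix norms are operator norms. "Periodic" refers to a fixed cubic lattice, and $\langle\cdot\rangle$ is the mean over a period.

We need the following case of the theorem of Tosatti and Weinkove [23].

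**(TW)** *Let $B_0$ be a smooth periodic field of positive definite symmetric matrices, and let $\mu>0$ be smooth and periodic. There are a smooth periodic function $u$ and a constant $\beta>0$ such that $B_0+\nabla^2u\succ0$ and $\det(B_0+\nabla^2u)=\beta\mu$.*

Their theorem solves the complex Monge–Ampère equation on any compact Hermitian manifold, uniquely up to an additive constant. To obtain (TW), apply it on a complex torus with data depending only on the real coordinates. By uniqueness, the solution also depends only on those coordinates.

**Lemma 5.1.** *If $W$ is a smooth periodic vector field with $\|\operatorname{skew}\nabla W\|\le\kappa$, there is a smooth periodic function $u$ such that*

$$
\operatorname{sym}\nabla W+\nabla^2u+n\kappa I\succ0.
$$

The combination of duality with a Monge–Ampère equation in the proof comes from Lamari [9] and Chiose [5]. The Cauchy–Schwarz step is Popovici's [19].

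*Proof.* Put $Y=\operatorname{sym}\nabla W$ and $\Omega=\operatorname{skew}\nabla W$. The numbers $t$ for which $tI+Y+\nabla^2u\succ0$ has a smooth periodic solution form an open interval $(t_0,\infty)$. Suppose that $t_0\ge n\kappa$.

The affine space $\{t_0I+Y+\nabla^2u\}$ misses the open cone of continuous positive definite fields. Separation gives a nonzero positive semidefinite matrix measure that annihilates all periodic Hessians and pairs nonpositively with $t_0I+Y$. Fix $\varepsilon>0$. Smoothing this measure with a narrow heat kernel and normalizing gives a smooth field $\Sigma\succeq0$ with

$$
\operatorname{tr}\Sigma>0,\qquad\langle\operatorname{tr}\Sigma\rangle=1,\qquad\langle\nabla^2u:\Sigma\rangle=0\ \text{ for all }u,\qquad\langle(t_0I+Y):\Sigma\rangle\le\varepsilon.
$$

Let $t=t_0+\varepsilon$. By (TW), there is a field $B=tI+Y+\nabla^2u\succ0$ with $\det B=\beta\operatorname{tr}\Sigma$. Then $\beta=\langle\det B\rangle$ and $\langle B:\Sigma\rangle\le2\varepsilon$.

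Let $e_j$ denote the sum of the principal minors of order $j$. The matrix $B+\Omega$ is the Jacobian of $tx+W+\nabla u$. Since minors are null Lagrangians,

$$
\langle e_j(B+\Omega)\rangle=\binom njt^j.
$$

Expand the minors in an orthonormal eigenbasis of $B$. A principal minor of $\Omega$ of order $k$ is zero for odd $k$ and lies in $[0,\kappa^k]$ for even $k$. Hence

$$
e_j(B)\le e_j(B+\Omega),\qquad\det(B+\Omega)\le\sum_{k\text{ even}}\kappa^ke_{n-k}(B).
$$

Taking means and using $t\ge n\kappa$, we obtain

$$
\beta\ge t^n-\sum_{k\ge2\text{ even}}\binom nk\kappa^kt^{n-k}\ge(2-\cosh1)\,t^n.
\tag{5.2}
$$

On the other hand, $\operatorname{tr}\Sigma\le(B:\Sigma)\operatorname{tr}B^{-1}$. Multiplying by $\det B$ gives $\beta(\operatorname{tr}\Sigma)^2\le(B:\Sigma)\,e_{n-1}(B)$. Take square roots and means, and apply the Cauchy–Schwarz inequality:

$$
\beta\le\langle B:\Sigma\rangle\,\langle e_{n-1}(B)\rangle\le2\varepsilon nt^{n-1}.
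$$

Since $\cosh1<2$, this contradicts (5.2) for small $\varepsilon$. ∎

**Lemma 5.2.** *Let $O'\Subset O''$ be bounded open convex sets, and let $d=\operatorname{diam}O''$. If $T$ is a smooth field on $O''$ with $\|\operatorname{skew}\nabla T\|\le\kappa$, there is a smooth function $u$ on $O'$ such that $S=\nabla u-T$ satisfies*

$$
\operatorname{sym}\nabla S\succeq-C\kappa I,\qquad\|S\|\le C\kappa d.
$$

*The constant $C$ depends only on the pair $(O',O'')$ up to translation and dilation.*

*Proof.* Fix $y\in O'$, and put $u_1(x)=\int_{[y,x]}T$ and $W=\nabla u_1-T$. Differentiation gives

$$
W(x)=\int_0^1t\,(\nabla T^\top-\nabla T)(y+t(x-y))\,(x-y)\,dt.
$$

Thus $\|W\|\le\kappa d$, and clearly $\|\operatorname{skew}\nabla W\|\le\kappa$.

Multiply $W$ by a cutoff $\chi$ that equals one on $O'$ and has compact support in $O''$. Extend the product periodically with period $2d$. The antisymmetric part of its Jacobian has norm at most $C\kappa$. Lemma 5.1 gives a periodic $u_2$ such that $S=\chi W+\nabla u_2$ satisfies $\operatorname{sym}\nabla S\succeq-C\kappa I$. Take $u=u_1+u_2$.

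The mean of $S$ has norm at most $\kappa d$, so it remains to bound its oscillation. Let $e$ be the direction of $S(x)-S(x')$. Replace $x$ by a lattice translate for which $x-x'$ is within $\sqrt n\,d$ of $-2\sqrt n\,d\,e$. Then

$$
-\sqrt n\,d\,\|S(x)-S(x')\|\ge(S(x)-S(x'))^\top(x-x')\ge-9nC\kappa d^2,
$$

which gives the bound. ∎

### 5.2. The general theorem

**Theorem 5.3.** *Let the lifting $H$ of $F$ satisfy (5.1). There are an open convex set $O_1$ with $X\subset O_1\subset O$ and a constant $C$, both depending only on $X$ and $O$, such that the following hold.*

(a) *For every lower semicontinuous $\eta:O_1\to[0,\infty)$, there are convex functions $g,h$ on $O_1$ with $F=g-h$ and*

$$
\partial g(x)=K_1(x)+Z(x),\qquad\partial h(x)=K_2(x)+Z(x).
$$

*Here $Z(x)$ is a nonempty compact convex subset of the ball of radius $C\kappa$ about the origin, and $\operatorname{diam}Z(x)\le\eta(x)$ wherever $\eta(x)>0$.*

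(b) *For every finite convex $\varphi$ on $O$, this decomposition can be chosen so that the critical points of $(\varphi+g)-h$ on $X$ are exactly the solutions of (2.3).*

### 5.3. Proof of Theorem 5.3

We first define line integrals of the concave part of $H$. We then construct potentials for these integrals with uniformly small extra kinks, and glue them so that the extra kinks stay below $\eta$.

Choose bounded open convex sets $X\subset O_1\Subset O_2\Subset O_3\Subset O$. Constants $C$ depend only on these sets.

*Step 1: line integrals.* Let $H_\varepsilon$ be a mollification of $H$, and put $T_\varepsilon(x)=-\nabla_zH_\varepsilon(x,x)$. By (5.1), $\|\nabla^2_{xz}H_\varepsilon\|\le\kappa$, so $\|\operatorname{skew}\nabla T_\varepsilon\|\le\kappa$. Also,

$$
I_\varepsilon(x,y)\triangleq\int_{[x,y]}T_\varepsilon
$$

differs from $H_\varepsilon(x,x)-H_\varepsilon(x,y)$ by at most $\kappa\|y-x\|^2/2$.

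Divide $[x,y]$ into $m$ equal pieces and apply this estimate to each. The total error is $O(1/m)$, uniformly in $\varepsilon$. Hence $I_\varepsilon$ converges uniformly on $O_3\times O_3$ as $\varepsilon\downarrow0$. The limit $I$ is additive along lines and satisfies

$$
|I(x,y)-H(x,x)+H(x,y)|\le\tfrac12\kappa\|y-x\|^2,
\tag{5.3}
$$

$$
|I(x,y)+I(y,y')-I(x,y')|\le\kappa\|y-x\|\|y'-y\|.
\tag{5.4}
$$

The second bound comes from Stokes's formula. Moreover, for each unit vector $v$,

$$
I(x,x+tv)+\kappa t^2\quad\text{and}\quad F(x+tv)+I(x,x+tv)+\kappa t^2\quad\text{are convex in }t.
\tag{5.5}
$$

To check (5.5), differentiate twice for $H_\varepsilon$ and pass to the limit.

Call a function $u$ on $O_1$ *$\gamma$-admissible* if, for every $x$ and unit vector $v$, the function

$$
t\mapsto u(x+tv)-I(x,x+tv)
$$

is $\gamma$-Lipschitz and becomes convex when $\gamma t^2$ is added. The *excess* of $u$ at $x$ is the supremum over $v$ of the jump in its derivative at $t=0$. Bounded suprema and averages of $\gamma$-admissible functions are $\gamma$-admissible.

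*Step 2: uniformly small excess.* We claim that, for some $\gamma=C\kappa$, there are $\gamma$-admissible functions $u^0$ and $u^s$, with $s$ running through a sequence tending to zero, such that

$$
|u^s-u^0|\le\gamma s,\qquad\text{the excess of }u^s\text{ is everywhere at most }\gamma s.
\tag{5.6}
$$

First work with $T=T_\varepsilon$. Lemma 5.2 on $O_2\Subset O_3$ gives $u^0$ and $S=\nabla u^0-T$ with $\|S\|\le C\kappa$ and $\operatorname{sym}\nabla S\succeq-C\kappa I$. For small $s$, let $m_s$ be a mollifier supported in the ball of radius $s$, and put

$$
\widetilde T=T+S*m_s,\qquad P(x)=\int\big[u^0(x-v)-I_\varepsilon(x,x-v)\big]m_s(v)\,dv.
$$

Then $\|\operatorname{skew}\nabla\widetilde T\|\le2\kappa$ and $|P-u^0|\le C\kappa s$. The gradient of $x\mapsto I_\varepsilon(x,x-v)$ is within $2\kappa\|v\|$ of $T(x-v)-T(x)$. Hence $\|\nabla P-\widetilde T\|\le2\kappa s$.

Cover $O_1$ by finitely many balls $B(y_i,s)$ with $y_i\in O_1$. Apply Lemma 5.2 to $\widetilde T$ on $B(y_i,2s)\Subset B(y_i,3s)$, and normalize the resulting functions by $u_i(y_i)=P(y_i)$. For some $\gamma_1=C\kappa$, we have $\|\nabla(u_i-P)\|\le\gamma_1s$ on $B(y_i,2s)$. Define

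$$
u^s(x)=\max_{i:\ \|x-y_i\|<2s}\ \big[u_i(x)-2\gamma_1\|x-y_i\|^2\big].
$$

The maximum is at least $P-3\gamma_1s^2$. As $x$ approaches the boundary of $B(y_i,2s)$, the $i$th term is in the limit at most $P-6\gamma_1s^2$. So $u^s$ is locally the maximum of a fixed finite family.

Now

$$
\nabla u_i-T=(\nabla u_i-\widetilde T)+S*m_s.
$$

Both summands have norm at most $C\kappa$, and the symmetric parts of their Jacobians are bounded below by $-C\kappa I$. Thus $u^s$ is $C\kappa$-admissible with respect to $I_\varepsilon$, and $|u^s-u^0|\le C\kappa s$.

Along a line with unit direction $v$, the derivative of $u^s-I_\varepsilon$ is almost everywhere within $C\kappa s$ of $v^\top(S*m_s)$. On an interval of length $\tau$, it therefore varies by at most $C\kappa(s+\tau/s)$.

These bounds are independent of $\varepsilon$, and all the functions are equi-Lipschitz. Normalize $u^0$ at one point and let $\varepsilon\downarrow0$ along a diagonal subsequence. The bounds pass to the limit through difference quotients. Letting $\tau\downarrow0$ proves (5.6).

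*Step 3: variable tolerance.* We use a randomized form of Richberg's gluing argument [20]. The set $U=\{\eta>0\}$ is open. Choose a family of balls $B_i=B(y_i,\rho_i)\Subset U$, locally finite in $U$, whose concentric balls of half the radius cover $U$. Choose $s_i$ from the sequence in Step 2 with

$$
\gamma s_i<\min\Big\{\kappa\rho_i^2/8,\ \min_{\overline B_i}\eta\Big\}.
$$

Let $\theta_i$ be independent and uniformly distributed on $[0,\kappa\rho_i^2/8]$. On $B_i$ put

$$
v_i(x)=u^{s_i}(x)+\kappa\big(\rho_i^2/2-\|x-y_i\|^2\big)+\theta_i.
$$

We have $v_i>u^0$ on the half ball and $v_i<u^0$ near $\partial B_i$. Hence $\max(u^0,v_i)$, extended by $u^0$ outside $B_i$, is $C\kappa$-admissible. So is

$$
u(x)=\mathbf E_\theta\max\Big\{u^0(x),\ \sup_{i:\,x\in B_i}v_i(x)\Big\}.
$$

Fix $x\in U$. With probability one, a single $v_i$ attains the maximum at $x$ and throughout a neighborhood of $x$. Its excess at $x$ is at most $\gamma s_i\le\eta(x)$. One-sided derivatives commute with the expectation by bounded convergence. Therefore the excess of $u$ at $x$ is at most $\eta(x)$.

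*Step 4: the decomposition.* Fix $x_0\in X$, and put

$$
h=u+C\kappa\|\cdot-x_0\|^2,\qquad g=F+h.
$$

For large enough $C$, admissibility and (5.5) make $g$, $h$, and $t\mapsto h(x+tv)-I(x,x+tv)$ convex.

Fix $x$ and put $e(y)=h(y)-I(x,y)$. For $y,y'$ within distance $\rho$ of $x$, the last convexity property and (5.4) give

$$
e(y)+e(y')-2e\big(\tfrac{y+y'}2\big)\ge-C\kappa\rho^2.
$$

By (5.3), $e'(x;\cdot)=h'(x;\cdot)-\sigma_{K_2(x)}$. Dividing the displayed inequality by $\rho$ and letting $\rho\downarrow0$ shows that this continuous, positively homogeneous function is convex. It is therefore the support function of a compact convex set $Z(x)$.

This gives $\partial h(x)=K_2(x)+Z(x)$, and (2.4) gives $\partial g(x)=K_1(x)+Z(x)$. Admissibility bounds $Z(x)$ by $C\kappa$. The diameter of $Z(x)$ is its largest width, which is the excess of $u$ at $x$. This proves (a).

For (b), let $\operatorname{res}(x)$ be the distance from $0$ to the right-hand side of (2.3), with $\operatorname{res}=+\infty$ off $X$. This function is lower semicontinuous, because the maps in (2.3) have closed graphs and all but the normal cone are locally bounded. Apply (a) with $\eta=\frac12\min(1,\operatorname{res})$.

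Passing from $H$ to $g-h$ adds $Z(x)-Z(x)$ to the right-hand side of (2.3). This set contains $0$, so no critical point is lost. Where $\operatorname{res}(x)>0$, it lies in the ball of radius $\operatorname{res}(x)/2$, so none is created. ∎

## 6. An example without Lipschitz coupling

There are differentiable dc functions that have no decomposition with differentiable components [8, 17]. We construct one that also has a lifting with no kink at the point in question.

**Proposition 6.1.** *There is a $C^1$ dc function on a disc about the origin in $\mathbb R^2$ for which the origin is critical for every dc decomposition, but is not critical for some lifting.*

*Proof.* Use polar coordinates $(\|x\|,\vartheta)$ and put $\rho_k=2^{-k}$. Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $(1,2)$, and equal to one on $[5/4,7/4]$. Let $J_k$, $k\ge1$, be disjoint increasing blocks of $4^k$ consecutive integers, with $N_k=2^{\min J_k}$ growing sufficiently fast. Define

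$$
P_k(\vartheta)=\rho_k\sum_{j\in J_k}4^{-j}\cos(2^j\vartheta),\qquad
F(x)=\sum_k\chi(\|x\|/\rho_k)\,\|x\|P_k(\vartheta).
$$

*A lifting with no kink at the origin.* With $s=2^{-k-j}$, the term of index $(k,j)$ has gradient $O(s)$ and third derivatives $O(1/s)$. These dyadic numbers $s$ are distinct. Hence $F\in C^1$, $F(0)=0$, and $\nabla F(0)=0$. Summing the trapezoid-rule errors gives

$$
\big|F(x)-F(y)-\tfrac12(\nabla F(x)+\nabla F(y))^\top(x-y)\big|
\le C\sum_s\min\Big\{s\|x-y\|,\frac{\|x-y\|^3}s\Big\}\le C_0\|x-y\|^2.
$$

Put $a^\pm(x)=\frac12\nabla F(x)\pm C_0x$. Then

$$
F(y)+a^+(y)^\top(x-y)\le F(x)+a^-(x)^\top(y-x).
$$

Define

$$
H(x,z)=\sup\sum_i\lambda_i\big[F(y_i)+a^+(y_i)^\top(x-y_i)\big],
$$

where the supremum is over all finite convex combinations $z=\sum_i\lambda_iy_i$ of points of the disc. This function is convex in $x$ and concave in $z$, and

$$
F(z)+a^+(z)^\top(x-z)\le H(x,z)\le F(x)+a^-(x)^\top(z-x).
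$$

So $H$ is a lifting of $F$ with $K_1(0)=K_2(0)=\{0\}$.

*The function is dc.* Let $\tau$ be the unit tangential vector. The Hessian of $\|x\|P(\vartheta)$ is $(P''+P)\tau\tau^\top/\|x\|$. Put $E_k=P_k''+P_k$, and let $m_k$ be the mean of $|E_k|$. The $L^1$ and $L^2$ norms of lacunary trigonometric sums are equivalent [24, Chapter V]. Hence $m_*\le m_k\le1$ for an absolute constant $m_*>0$.

Let $\Gamma_k$ be the solution of $\Gamma_k''+\Gamma_k=|E_k|-m_k$ with period $2\pi/N_k$. By their Fourier series, $\Gamma_k$ and $P_k$ have $C^1$ norm $O(1/N_k)$. Set

$$
h(x)=\|x\|+\|x\|^2+\sum_k\chi(\|x\|/\rho_k)\,\|x\|\Gamma_k(\vartheta).
$$

On the $k$th annulus, for $\iota\in\{0,1\}$,

$$
\nabla^2(h+\iota F)=\big[1+\chi\,(|E_k|+\iota E_k-m_k)\big]\frac{\tau\tau^\top}{\|x\|}+2I+O\Big(\frac1{N_k\rho_k}\Big).
$$

This is positive semidefinite when $N_k$ is large enough. By (∗) in section 4, both $h$ and $F+h$ are convex.

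*Every decomposition has a kink.* Let $F=\tilde g-\tilde h$ near the origin. The Hessian measure of $\tilde h$ dominates both $0$ and $-\nabla^2F$. Where $\chi(\|x\|/\rho_k)=1$, it follows that

$$
\tau^\top\nabla^2\tilde h\,\tau\ge\max(-E_k,0)/\|x\|.
$$

The rescalings $[\tilde h(\rho_kx)-\tilde h(0)]/\rho_k$ converge locally uniformly to $\sigma=\tilde h'(0;\cdot)$. The functions $\max(-E_k,0)$ have means at least $m_*/2$ and periods tending to zero. In the limit, $\tau^\top\nabla^2\sigma\,\tau\ge m_*/(2\|x\|)$ on an annulus. By homogeneity, $\sigma-(m_*/2)\|\cdot\|$ is convex.

Thus $\partial\tilde g(0)=\partial\tilde h(0)$ contains a disc of radius $m_*/2$. For $0<\|a\|\le m_*$, the origin is therefore critical for every dc decomposition of $F(x)+a^\top x$. It is not critical for the lifting $H(x,z)+a^\top x$. ∎

## 7. Conclusions

Under (A)–(C), the generalized critical points of [13] are the ordinary critical points of the explicit decomposition (3.5). Under (N), and with a differentiable first-stage cost, no dc decomposition or convex-concave lifting removes any of them. Where they fail to be Clarke or directionally stationary, a stronger optimality test is therefore needed, because changing the decomposition cannot help.

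Beyond quadratic recourse, Lipschitz coupling suffices for a lifting's critical set to be a dc critical set. Without it, a lifting can exclude a point that every dc decomposition accepts.

Two questions are left open. We do not know whether (3.6) can be achieved with components that can be evaluated in polynomial time. We also do not know whether the sets $Z(x)$ in Theorem 5.3 can always be made singletons, which would give one decomposition for all $\varphi$ and $X$ in the general case.
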